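\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textsc{When Do Predictions Need Discounting?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster who is paid by a market scoring rule, and who will speak again, may profit by misleading the next forecaster. Ban (2018) removes this incentive by discounting later scores, and computes the discount that the logarithmic rule needs for normal signals. We ask how much discounting is needed when the scoring rule may be chosen too.

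We answer this for the Alice-Bob-Alice game in which the outcome and two real signals are jointly normal, predictions are full distributions, and Alice learns Bob's signal before her last prediction. Let $w$ be the weight of Alice's mean in Bob's. Some non-positive strictly proper rule is truthful without discounting if and only if $w\le1$. For every $w$, every discount ratio $K>1$ suffices with a suitable bounded rule, even for perfectly correlated signals. The saving is paid for in \emph{leverage}, the ratio of the largest expected score at stake to the value of Bob's information. For fixed $K$, the least leverage of a truthful rule is $(\frac{K+1}{K})^{(1+o(1))w^2}$ as $w\to-\infty$ and, if $K>1$, is $(\frac{K}{K-1})^{(1+o(1))w^2}$ as $w\to+\infty$.
\end{abstract}

\section{Introduction}

The organizer of a public forecasting forum makes two choices: how to score a prediction, and how much weight to give that score as time goes by.

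Take two analysts who publish forecasts of the same quantity. Under the market scoring rule of \citet{Hanson}, each is paid the score of her forecast less the score of the forecast it replaced. The second analyst builds on the first, so a false first forecast spoils the second. If the first analyst then returns, she is paid for repairing the damage.

\citet{Ban18} deals with this by \emph{discounting}. Every score is multiplied by a weight that decreases with the time of the prediction, so that a lie is charged at a higher rate than its repair is rewarded. For jointly normal signals he finds the exact discount that the logarithmic rule needs. It can be arbitrarily steep, and for perfectly correlated signals neither the logarithmic nor the quadratic rule can be rescued. A steep discount is unattractive, because it leaves later experts little reason to become informed.

It is natural to wonder whether these discounts are forced by the signals or only by the two scoring rules. We determine when another rule can take over the work of the discount, and what it costs to let it do so.

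\subsection{The Problem with Discounting}

We study the Alice-Bob-Alice game, in which Alice predicts, then Bob, and then Alice again. Here is a normal version of Ban's opening example.

\begin{example}\label{ex}
The outcome $X$ and a zero-mean error $e$ are independent, normal and non-constant.
\begin{itemize}
\item Alice sees $X+e$ and predicts.
\item Bob sees $X-e$ and predicts. If he believes Alice, he is now certain of $X$.
\item Alice predicts again, and $X$ is revealed.
\end{itemize}
With the logarithmic rule, no discount makes Alice truthful.

Question: Is there a strictly proper rule that does it with no discount at all?

Answer: \textsc{Yes} if $\Var e\le\Var X$, and \textsc{No} otherwise. In the second case a discount of one percent is enough, with the right rule.
\end{example}

The answer depends on a single number. Bob's mean is an affine function of Alice's announced mean and of his own signal. We call the coefficient of Alice's mean the \emph{pass-through}, and denote it by $w$. A lie of size $c$ thus moves Bob by $wc$. In Example~\ref{ex}, $w=\frac12(1+\Var e/\Var X)$.

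\subsection{Goals of the Mechanism}

We want three things of a mechanism.
\begin{enumerate}
\item \textsc{Prompt Truthfulness}: Predicting truthfully at the first opportunity should be a perfect Bayesian equilibrium. We let Alice misreport her variance or the shape of her distribution as well as her mean, and we let her leave the prior in place.
\item \textsc{Mild Discounting}: The ratio $K\ge1$ between the weights of Alice's first prediction and of Bob's prediction should be small. The undiscounted market has $K=1$.
\item \textsc{Low Leverage}: The largest expected gain that a fully informed agent can make by correcting a prediction should not be many times the expected gain that is due to Bob's signal. We call the ratio of the two the \emph{leverage} of the rule. Rescaling the rule does not change it.
\end{enumerate}

\subsection{Our Results}

All results concern the Alice-Bob-Alice game with a real outcome and one real signal per player, all jointly normal. Scoring rules are non-positive and strictly proper, and Alice learns Bob's signal before her last prediction.

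\begin{enumerate}
\item \textsc{When a discount is needed}: Some rule is truthful at $K=1$ if and only if $w\le1$ (Theorem~\ref{dichotomy}). A Bob who moves against a lie can be accommodated however far he moves. A Bob who amplifies it cannot, however slight the amplification.

\item \textsc{How much is needed}: For every $w$ and every $K>1$, some bounded rule is truthful (Theorem~\ref{any}). Perfectly correlated signals are no exception.

\item \textsc{What it costs}: For fixed $K$, the least leverage of a truthful rule grows exponentially in $w^2$, and we find the base exactly. It is $(K+1)/K$ as $w\to-\infty$ and, for $K>1$, it is $K/(K-1)$ as $w\to+\infty$. Bounded leverage is possible if and only if $K$ grows at least in proportion to $w^2$ (Theorem~\ref{price}).
\end{enumerate}

The lower bounds assume no smoothness or symmetry of the rule. Table~\ref{card} compares the results with what is known for the logarithmic rule.

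\begin{table}[tb]
\centering
\caption{Discounts and their price. The variance left by both signals is $v$, in units of the variance that Bob removes. The logarithmic column is from \citet{Ban18}.}
\label{card}
\medskip
\begin{tabular}{lccc}
\toprule
Pass-through & Logarithmic rule & Best rule & Least leverage as $|w|\to\infty$\\
\midrule
$w<-1$ & $K\ge w^2(1+v)/v$ & $K=1$ & $(\frac{K+1}{K})^{(1+o(1))w^2}$\\[2pt]
$|w|\le1$ & $K\ge w^2(1+v)/v$ & $K=1$ & \\[2pt]
$w>1$ & $K\ge w^2(1+v)/v$ & any $K>1$, not $K=1$ & $(\frac{K}{K-1})^{(1+o(1))w^2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

The closest work is \citet{Ban18}, from which we take the discounting mechanism and the normal model. It treats the logarithmic and quadratic rules, and lies about the mean. Other scoring rules, and misreported variances, are both listed as open by \citet{Ban17}. Bluffing in market scoring rules, and a different form of discounting, were studied earlier by \citet{Chen10}.

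\citet{CW} show that immediate revelation corresponds to the signals being informational substitutes, building on \citet{BHK}. They raise the problem of designing a rule that makes given signals substitutes, and show, for finitely many outcomes and signals, that this is not always possible. \citet{Anun} characterizes the structures that are complements for every rule, and reduces the design problem to a linear program. \citet{KS} and \citet{ACWX} compute Alice's optimal disclosure under a given rule. We know of no earlier solution of the design problem for normal signals, and of no earlier trade-off between the discount and the stakes.

Several of our ingredients have precedents. Heavy penalties on unlikely normal deviations are the device of \citet{Mirrlees} in the theory of moral hazard. Here the penalty must also be part of a single proper rule, which Alice is free to use in the way that was meant for Bob. Garbling one variable so that two others become independent is the idea behind the intrinsic information of \citet{MW}. Maximizing the value of information under bounded scores is the objective of \citet{LHSW} for a single forecaster, and leverage is a variant of its reciprocal. The construction of proper rules from decision problems and from kernels is standard \citep{GR}.

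Section~\ref{formulation} sets up the game. Section~\ref{which} classifies the settings that need a discount. Section~\ref{rules} builds the truthful rules and states their price, and Section~\ref{discussion} discusses the scope of the results. The longer proofs are in the Appendix.

\section{Problem Formulation}\label{formulation}

\subsection{Basics}

The outcome $X$ and the private signals $A_0$ of Alice and $B_0$ of Bob are real and jointly normal, with a commonly known distribution. Put
\[
A=\E[X\mid A_0],\qquad Y=\E[X\mid A_0,B_0],\qquad Z=Y-A,\qquad N=X-Y .
\]
Then $A$, $Z$ and $N$ are independent and normal. We assume that each player contributes something, that is, $\Var A>0$ and $\Var Z>0$. We choose units so that $Z$ is standard normal, and write $v=\Var N\ge0$. The distributions of $X$ given $A=a$, and given both signals when $Y=y$, are
\[
g_a=\N(a,1+v),\qquad h_y=\N(y,v).
\]

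A \emph{prediction} is any distribution on $\R$ with a finite fourth moment. A scoring rule is a measurable function $S(q,x)$ of a prediction and an outcome, and $S(q,p)=\E_{x\sim p}S(q,x)$. It is strictly proper if $S(q,p)<S(p,p)$ whenever $q\ne p$. By a \emph{rule} we always mean a strictly proper scoring rule with $S\le0$ and $S(p,p)>-\infty$ for all $p$. Non-positivity is Ban's condition for discounting, and it keeps the organizer's expected loss bounded.

The weights are $k_0\ge k_1\ge k_2\ge k_3>0$, and $K=k_1/k_2$. The market opens at the prior $\pi$. Alice predicts $q$, Bob predicts $p$, and Alice predicts $q'$. Alice and Bob receive, respectively,
\[
k_1S(q,X)-k_0S(\pi,X)+k_3S(q',X)-k_2S(p,X)\qquad\text{and}\qquad k_2S(p,X)-k_1S(q,X).
\]
Both are risk neutral. We treat silence as repeating the standing prediction.

\subsection{Inferences from Predictions}\label{inference}

There is a unique way to write $Y=wA+B$, where $w\in\R$ and $B$ is a non-constant affine function of $B_0$. This defines the pass-through $w$, and we identify the signals with $A$ and $B$. Thus
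\begin{equation}\label{model}
Y=A+Z,\qquad B=(1-w)A+Z .
\end{equation}

On hearing $q$, Bob forms a belief about $A$. He updates it on $B$ according to \eqref{model} and, since he speaks only once, announces his posterior for $X$. We denote it by $p_q(B)$. In a truthful equilibrium the announcement $g_a$ makes him believe that $A=a$, so
\[
p_{g_a}(B)=h_{wa+B}.
\]
After any other announcement his belief is unrestricted.

We assume that Alice knows $B$ when she predicts again, so that $q'=h_Y$. \citet{Ban18} obtains this by assuming that inferences are invertible, and in the commitment game of \citet{ACWX} Bob announces his signal. In every equilibrium that we construct, $b\mapsto p_q(b)$ is one-to-one for every $q$, so our positive results also hold when Alice sees only Bob's prediction. The assumption matters only in Lemma~\ref{neutral} and the conclusions drawn from it. There it excludes a Bob who answers an unexpected prediction in a way that hides his signal.

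\subsection{Truthfulness and Leverage}

Define the \emph{shortfall} of a prediction $q$ at $Y=y$, and the \emph{value of Bob's signal} at $A=a$, by
\[
\Delta(q,y)=S(h_y,h_y)-S(q,h_y)\ge0,\qquad R(a)=\E\,\Delta(g_a,a+Z).
\]
Strict properness gives $R(a)>0$. If $U$ is normal and independent of $N$, and $q$ is the law of $U+N$, then $\E\Delta(q',U)=\E S(h_U,h_U)-S(q',q)$ for every $q'$. Hence
\begin{equation}\label{proper}
\E\Delta(q,U)<\infty\qquad\text{and}\qquad \E\Delta(q,U)\le\E\Delta(q',U)\quad\text{for every }q'.
\end{equation}

Apart from terms that she does not control, Alice's expected reward is $k_2$ times the expectation of $\Delta(p,Y)-K\Delta(q,Y)$. We therefore call $S$ \emph{truthful at $K$} if Bob's beliefs can be chosen as in Section~\ref{inference} so that, for every $a$ and $q$,
\begin{equation}\label{truth}
\E\bigl[\Delta(p_q(B),Y)\bigm|A=a\bigr]\;\le\;K\bigl(\E\Delta(q,a+Z)-R(a)\bigr).
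\end{equation}
The left side is what Alice gains by correcting Bob. The bracket on the right equals $S(g_a,g_a)-S(q,g_a)$, which is what she loses at once. Condition \eqref{truth} says that truthful play is a perfect Bayesian equilibrium. We call $S$ \emph{strictly truthful} if the inequality is strict whenever $q\ne g_a$. In that case Alice also strictly prefers speaking to silence.

As an illustration, for the logarithmic score and $q=g_{a+c}$ the two sides of \eqref{truth} are $w^2c^2/(2v)$ and $Kc^2/(2(1+v))$. This is Ban's condition $K\ge w^2(1+v)/v$.

The leverage of a rule is
\[
\Lambda(S)=\frac{\sup_{q,y}\Delta(q,y)}{\E R(A)}\in[1,\infty],
\]
and $\Lambda^*$ is its infimum over the rules that are truthful at $K$. If a truthful rule has scores in $[-1,0]$, then Bob's signal earns him at most $k_2/\Lambda^*$ more, in expectation, than he would get by repeating Alice.

\section{Which Prediction Settings Need a Discount?}\label{which}

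\begin{theorem}\label{dichotomy}
In the game of Section~\ref{formulation}, if $w\le1$ then some rule is strictly truthful at $K=1$. If $w>1$ then no rule is truthful at $K=1$.
\end{theorem}

We prove the cases $w>1$ and $|w|\le1$ in this section, and the case $w<-1$ in Section~\ref{small}. First we translate the theorem into Ban's parameters.

\begin{corollary}
Let $X$ have variance $\sigma_C^2$, and let the signals be $X$ plus errors that are independent of $X$, with standard deviations $\sigma_A,\sigma_B>0$ and correlation $\rho\in[-1,1]$. Assume $\rho\neq\sigma_A/\sigma_B$, so that Bob adds information. Then some rule is truthful without discounting if and only if
\[
-\frac{\sigma_C^2}{\sigma_A\sigma_B}\le\rho<\frac{\sigma_A}{\sigma_B}.
\]
\end{corollary}

\begin{proof}
By \eqref{model}, $1-w$ has the sign of $\Cov(A,B)$. Now $A$ increases with $A_0$, and the coefficient of $B_0$ in $B$ has the sign of
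\[
\Cov(X,B_0\mid A_0)=\frac{\sigma_C^2\sigma_A(\sigma_A-\rho\sigma_B)}{\sigma_C^2+\sigma_A^2}.
\]
Since $\Cov(A_0,B_0)=\sigma_C^2+\rho\sigma_A\sigma_B$, we have $w\le1$ exactly when $(\sigma_A-\rho\sigma_B)(\sigma_C^2+\rho\sigma_A\sigma_B)\ge0$.
\end{proof}

\subsection{When Bob Amplifies}

If $w>1$, then $A$ and $Z$ push $Y$ in the same direction but push $B$ in opposite directions. With just the right uncertainty about $A$ the two effects cancel, and Bob's signal is worthless under every rule. Alice can exploit this by announcing a prediction that is too wide.

\begin{lemma}\label{neutral}
Let $w>1$, $s=1/(w-1)$, $\sigma=\sqrt{1+s}$ and $q_y=\N(y,\sigma^2+v)$. If $S$ is truthful at $K$, then for every $y$
\[
(K-1)\,\E\Delta(q_y,y+\sigma Z)\;\ge\;K\,\E R(y+\sqrt{s}\,Z).
\]
\end{lemma}

\begin{proof}
Put $H=\E\Delta(q_y,y+\sigma Z)$, which is finite by \eqref{proper}. Take $q=q_y$ in \eqref{truth} and integrate over $a\sim\N(y,s)$. The right side becomes $K(H-\E R(y+\sqrt sZ))$.

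When $A\sim\N(y,s)$ we have $Y\sim\N(y,\sigma^2)$ and $\Cov(B,Y)=(1-w)s+1=0$. So $B$ and $Y$ are independent. Conditioning on $B$ and applying \eqref{proper} shows that the left side is at least $H$, whatever the function $p_{q_y}$ is.
\end{proof}

At $K=1$ the lemma contradicts $R>0$. This proves the second half of Theorem~\ref{dichotomy}. The distribution $\N(y,s)$ serves only to average Alice's incentive constraints, so it need bear no relation to the prior.

\subsection{When Bob Attenuates}

To make our rules strictly proper we add the Gaussian kernel score. Let $\hat q$ be the characteristic function of $q$, let $\theta$ be standard normal, and put
\[
L_0(q,x)=\E\,|e^{i\theta x}-\hat q(\theta)|^2,\qquad D_0(q,p)=\E\,|\hat p(\theta)-\hat q(\theta)|^2 .
\]
Both lie in $[0,4]$, and $\E_{x\sim p}[L_0(q,x)-L_0(p,x)]=D_0(q,p)$, which is positive for $q\ne p$. If $q$ is $p$ translated by $c$, then $D_0(q,p)\le\E|e^{i\theta c}-1|^2\le c^2$.

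\begin{proposition}\label{quartic}
Let $m(q)$ minimize $\E_{x\sim q}(x-m)^4$. If $|w|\le1$, the rule $S(q,x)=-(x-m(q))^4-L_0(q,x)$ is strictly truthful at $K=1$.
\end{proposition}

\begin{proof}
The first term is proper and the second is strictly proper. Let Bob believe that $A=m(q)$, which is correct when $q=g_A$. Put $c=a-m(q)$. Bob announces $h_{Y-wc}$, so the left side of \eqref{truth} is at most $w^4c^4+6vw^2c^2+w^2c^2$. The right side is $c^4+6(1+v)c^2+D_0(q,g_a)$.
\end{proof}

\section{Truthful Scoring Rules}\label{rules}

\subsection{A Menu of Two Contracts}

When $|w|>1$ a lie moves Bob further than it moves Alice's own prediction, so we want Alice to be scored more severely than Bob. The rule cannot see who is speaking. It can, however, offer two kinds of contract between which the players sort themselves. One is an ordinary bet on accuracy, which suits the well-informed Bob. The other costs almost nothing unless the error is very large, and then costs a great deal. It suits Alice, and its expected cost is extremely sensitive to a shift in her mean.

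We describe a contract by its expected loss as a function of the error in predicting $Y$. Call $\ell:\R\to[0,\infty)$ a \emph{profile} if $\ell=H-\psi$, where $H$ is a constant and $\psi$ is continuous, even, positive, integrable, strictly decreasing in $|u|$, and has a compactly supported Fourier transform. The last condition lets us realize $\ell$ by a payment that depends on $X$ rather than on $Y$. Write $\bar c=\min(|c|,1)$.

\begin{proposition}\label{menu}
Let $\ell_1,\ell_2$ be profiles with $\ell_2(0)=0<\ell_1(0)$ and $\E\ell_1(Z)=1$. Suppose that
\begin{equation}\label{A}
K\bigl(\E\ell_1(c+Z)-1\bigr)\ge\ell_2(wc)+\bar c^{\,2}/2\qquad\text{for all }c,
\end{equation}
and that one of the following holds:
\begin{align}
K\bigl(\E\ell_2(Z)-1\bigr)&>\sup\ell_2,\label{B1}\\
K\bigl(\E\ell_2(Z)-1\bigr)&>\min_{j=1,2}\E\ell_j(\mu Z),\qquad\text{where }|w|>1\text{ and }\mu=\frac{w}{w-1}.\label{B2}
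\end{align}
Then there is a bounded rule that is strictly truthful at $K$ and has leverage at most $1+\max_j\sup\ell_j$. Under \eqref{B1}, the rule depends on the model only through $v$ and an upper bound on $|w|$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app-menu}.
\end{proof}

Condition \eqref{A} deters a lie made under Alice's contract. Conditions \eqref{B1} and \eqref{B2} are two ways of deterring her from taking Bob's contract instead. The next lemma supplies the profiles.

\begin{lemma}\label{profiles}
There are profiles $\ell$ of each of the following kinds.
\begin{enumerate}
\item[(i)] Given $\alpha<1$: $\ell(0)=0$, $\sup\ell=1$ and $\E\ell(Z)>\alpha$.
\item[(ii)] Given $\lambda>0$ and $\alpha<e^{\lambda^2/2}-1$: $\ell(u)\le\cosh\lambda u-1$ for all $u$, and $\E\ell(Z)>\alpha$.
\item[(iii)] Given $T\ge0$: $\ell(0)>0$, $\E\ell(Z)=1$, $\ln\sup\ell\le\frac12(T+3)^2+1$, and
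\[
\E\ell(c+Z)\ge\cosh T\bar c+\bar c^{\,2}/2\qquad\text{for all }c .
\]
Given also $\mu\in(\frac12,1)$, we may require that $\E\ell(\mu Z)\le4\exp\bigl(-\frac12T^2(\mu^{-2}-1)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app-profiles}.
\end{proof}

\subsection{Small Discounts}\label{small}

Condition \eqref{A} can always be met. A profile is even and has bounded derivatives of all orders, so $\ell_2(0)=0$ implies $\ell_2(u)\le C_2\min(u^2,1)$ for some $C_2$. If $W\ge\max(1,|w|)$, then $\ell_2(wc)\le C_2W^2\bar c^{\,2}$. Since $\cosh x\ge1+x^2/2$, condition \eqref{A} holds when $\ell_1$ is the profile of Lemma~\ref{profiles}(iii) with
\begin{equation}\label{T}
T^2=2C_2W^2/K .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{dichotomy} for $w<-1$]
Here $\mu\in(\frac12,1)$, so a profile $\ell$ from Lemma~\ref{profiles}(i) has $\E\ell(\mu Z)<\E\ell(Z)$. For large $H$, the profile $\ell_2=H\ell$ satisfies \eqref{B2} with $K=1$. Choose $\ell_1$ by \eqref{T} and apply Proposition~\ref{menu}.
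\end{proof}

\begin{theorem}\label{any}
For every $K>1$, $W\ge1$ and $v\ge0$ there is a bounded rule that is strictly truthful at $K$ in every game of Section~\ref{formulation} with residual variance $v$ and $|w|\le W$.
\end{theorem}

\begin{proof}
Take $\ell$ from Lemma~\ref{profiles}(i) with $\alpha=1/K$. For large $H$, the profile $\ell_2=H\ell$ satisfies \eqref{B1}. Choose $\ell_1$ by \eqref{T} and apply Proposition~\ref{menu}.
\end{proof}

Perfectly correlated signals are the case $v=0$, so Example~\ref{ex} is now fully justified.

\subsection{The Price of a Small Discount}

The rules above threaten Alice with a penalty that is exponential in $w^2/K$. This cannot be avoided, and two kinds of contract are enough to attain the best exponent.

\begin{theorem}\label{price}
In the game of Section~\ref{formulation} the following hold, uniformly in $v$ and in the mean and variance of $A$.
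\begin{enumerate}
\item[(a)] For fixed $K\ge1$, $\displaystyle\ \lim_{w\to-\infty}\frac{\ln\Lambda^*}{w^2}=\ln\frac{K+1}{K}$.
\item[(b)] For fixed $K>1$, $\displaystyle\ \lim_{w\to+\infty}\frac{\ln\Lambda^*}{w^2}=\ln\frac{K}{K-1}$.
\item[(c)] There are absolute constants $c_0,C>0$ such that, for every $w$,
\[
\ln\Lambda^*\ge c_0\frac{w^2}{K}-C\quad\text{if }K\ge1,\qquad\qquad
\ln\Lambda^*\le C\Bigl(\frac{w^2}{K}+1\Bigr)\quad\text{if }K\ge2 .
\]
\end{enumerate}
The upper bounds are achieved by bounded, strictly truthful rules.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-price}.
\end{proof}

Informally, the constants arise as follows. Scale the rule so that Bob's signal is worth $1$. With stakes $e^{\lambda^2w^2/2}$, a lie of size $c$ costs Alice at most about $\cosh\lambda wc-1$. Truthfulness then limits the shortfall of a Bob who errs by $u$ to $K(\cosh\lambda u-1)$. If Alice used Bob's contract, her own expected shortfall would therefore be at most $K(e^{\lambda^2/2}-1)$. Properness requires this to be at least $1$, which gives (a). For large positive $w$, Lemma~\ref{neutral} raises the requirement to $K/(K-1)$, which gives (b).

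\section{Discussion}\label{discussion}

\subsection{Conclusions}

In the normal Alice-Bob-Alice game, discounting does two jobs. It stops Alice from neutralizing Bob's signal. This is necessary exactly when $w>1$, no scoring rule can do it, and any $K>1$ is enough. Discounting also stops her from profiting from a magnified lie. A scoring rule can do this instead, but only with stakes that are exponential in $w^2/K$. For fixed $v>0$, Ban's discount $w^2(1+v)/v$ thus has the order of growth in $w$ that every family of rules with bounded leverage needs.

The first job is invisible if Alice may only misreport her mean. With that restriction, the first case in the proof of Proposition~\ref{menu} shows that \eqref{A} and $\E\ell_2(Z)>1$ suffice, and these can be met at $K=1$ for every $w$.

We have not treated longer forums or signals with several components. In a longer forum, one rule must serve every stage, and an expert may select a contract meant for any other stage. Whether an arbitrarily mild discount still suffices there is open.

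\subsection{Implementation Notes}

The rule of Theorem~\ref{any} is tuned to the variances of the two truthful predictions. These can be read off a truthful forum's record. The pass-through cannot, because the joint law of $(A,Y,X)$ does not depend on $w$. It is therefore useful that an upper bound on $|w|$ is all that the rule needs.

Leverage measures expected scores given both signals. When $v>0$, the realized payments of our rules may be much larger, and the constructions rely on risk neutrality. The lower bounds of Theorem~\ref{price} apply to realized payments as well, since no shortfall exceeds the range of the scores. By part (c), a designer who wants leverage polynomial in $|w|$ needs a discount of order $w^2/\ln|w|$, and such a discount is sufficient.

\appendix

\section{Proof of Proposition~\ref{menu}}\label{app-menu}

We use one elementary fact here and in the next proof.

\begin{remark}\label{bowl}
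Let $\xi$ have an even density that is strictly decreasing in $|x|$. Then $\Pr(|c+\xi|\le t)$ is even and strictly decreasing in $|c|$ for each $t>0$. By taking mixtures over $t$, the same is true of $\E\psi(c+\xi)$ for every bounded, integrable, even $\psi\ge0$ that is non-increasing in $|u|$ and not almost everywhere zero. In particular, if $\ell$ is a profile and $\mu>0$, then $\E\ell(c+\mu Z)$ is even and strictly increasing in $|c|$.
\end{remark}

Write $F_j(c)=\E\ell_j(c+Z)$. Each of \eqref{B1} and \eqref{B2} implies $F_2(0)>1=F_1(0)$. Under \eqref{B2} we may assume that the minimum is attained at a single index $j^*$. If it is not, multiply $\ell_2$ by a constant slightly below $1$, which preserves the hypotheses.

\paragraph{The rule.}
Write $\ell_j=H_j-\psi_j$. Let $\chi$ be a real even Schwartz function whose Fourier transform equals $e^{v\theta^2/2}$ on the supports of $\hat\psi_1$ and $\hat\psi_2$, and put $L_j=H_j-\psi_j*\chi$. Comparing Fourier transforms gives
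\[
\E L_j(u+N)=\ell_j(u).
\]
A \emph{contract} is a pair $(j,m)\in\{1,2\}\times\R$, and its loss at outcome $x$ is $L_j(x-m)$. For any prediction $q$, the function $m\mapsto\E_{x\sim q}(\psi_j*\chi)(x-m)$ is continuous, vanishes at infinity and has integral $\int\psi_j>0$. It therefore attains its maximum, on a compact set. So some contract has the least expected loss under $q$. Let $(j(q),m(q))$ be the lexicographically first one, and for a small $\eta>0$ define
\[
S(q,x)=-L_{j(q)}\bigl(x-m(q)\bigr)-\eta L_0(q,x)-\text{const}.
\]
The first term is proper by construction and the second is strictly proper. Both are bounded, and we choose the constant to make $S$ non-positive. We require $\eta(4+w^2)\le\frac12$, and make $\eta$ smaller below.

Under $h_y$ the contract $(j,m)$ has expected loss $\ell_j(y-m)$, so $h_y$ selects $(2,y)$, with loss $0$. Under $g_a$ it has expected loss $F_j(a-m)$, so by Remark~\ref{bowl} $g_a$ selects $(1,a)$, with loss $1$. Hence, if $q$ selects $(j,m)$,
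\begin{align}
\Delta(q,y)&=\ell_j(y-m)+\eta D_0(q,h_y),\label{short}\\
\E\Delta(q,a+Z)-R(a)&=F_j(a-m)-1+\eta D_0(q,g_a).\label{cost}
\end{align}
By \eqref{short}, $R(a)\ge1$ and $\Delta\le\max_j\sup\ell_j+4\eta$. This gives the bound on the leverage.

It remains to specify Bob's beliefs and check \eqref{truth}. Fix $a$ and a prediction $q$ that selects $(j,m)$, and put $c=a-m$.

\paragraph{Case $j=1$.}
Bob believes that $A=m$, as he must if $q=g_m$. He announces $h_{wm+B}=h_{Y-wc}$. By \eqref{short} and \eqref{A}, his shortfall is at most
\[
\ell_2(wc)+\eta\min(4,w^2c^2)\le\ell_2(wc)+\bar c^{\,2}/2\le K(F_1(c)-1).
\]
By \eqref{cost} this gives \eqref{truth}, strictly if $q\ne g_a$.

\paragraph{Case $j=2$, under \eqref{B1}.}
The right side of \eqref{truth} is at least $K(F_2(0)-1)$. Bob again believes that $A=m$. His shortfall is at most $\sup\ell_2+4\eta$, which is strictly smaller for small $\eta$. Note that $w$ has entered the choice of the rule only through the bound on $\eta$.

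\paragraph{Case $j=2$, under \eqref{B2}.}
No truthful Alice selects such a contract, so Bob's belief is free. Let him disregard her and believe that $A$ has density $\frac\gamma2e^{-\gamma|a|}$, for a small $\gamma>0$. Put $\beta=1-w\neq0$. By \eqref{model},
\[
A=(B-Z)/\beta,\qquad Y=B/\beta+\mu Z .
\]
Given $B=b$, his posterior density for $Z$ is proportional to
\[
e^{-z^2/2}\exp\Bigl(-\frac{\gamma}{|\beta|}\bigl(|b-z|-|b|\bigr)\Bigr).
\]
The second exponent is at most $\gamma|z|/|\beta|$ in absolute value. So, as $\gamma\to0$, this posterior tends to the standard normal in total variation and in its first two moments, uniformly in $b$.

Since the profiles are bounded, Bob's posterior expected loss from the contract $(i,b/\beta+t)$ tends to $\E\ell_i(\mu Z-t)$, uniformly in $b$ and $t$. This limit is strictly increasing in $|t|$, and is minimized only at $(i,t)=(j^*,0)$. Given $\delta>0$, we can therefore fix $\gamma$ so that, for every $b$, Bob's posterior selects a contract $(j^*,b/\beta+t)$ with $|t|\le\delta$.

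Conditionally on the true $A=a$, the variable $Z$ is standard normal. By \eqref{short}, the left side of \eqref{truth} is thus at most
\[
\E\ell_{j^*}(|\mu Z|+\delta)+4\eta .
\]
By \eqref{B2}, this is strictly less than $K(F_2(0)-1)$ when $\delta$ and $\eta$ are small. This proves \eqref{truth} and the proposition.

Finally we check the claim of Section~\ref{inference} that Bob's prediction reveals $B$. This is clear for $h_{wm+B}$. In the last case his mean is $b+w\E[A\mid B=b]$, whose derivative in $b$ is
\[
1+w\beta\Var(A\mid B=b)=1+\frac w\beta\Var(Z\mid B=b).
\]
As $\gamma\to0$ this tends uniformly to $1/\beta\ne0$. So for small $\gamma$ his mean is strictly monotone in $b$. \qed

\section{Proof of Lemma~\ref{profiles}}\label{app-profiles}

Let $\xi$ have density $J(x)$ proportional to $\int_{|x|}^\infty t^{-3}\sin^4t\,dt$. This function is even, positive, strictly decreasing in $|x|$, and $O(x^{-2})$. Its derivative is a multiple of $x(\sin x/x)^4$, whose Fourier transform is supported in $[-4,4]$. Hence so is that of $J$.

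\paragraph{(i)} Take $\ell(u)=1-J(u/\varepsilon)/J(0)$. As $\varepsilon\to0$, $\E\ell(Z)\to1$.

\medskip
For the other parts, let $f\ge0$ be even, non-decreasing in $|u|$, equal to $\sup f$ outside a bounded interval, and smaller near $0$. Put $f_\varepsilon(u)=\E f(u+\varepsilon\xi)$. Then $\sup f-f_\varepsilon$ is the convolution of $\sup f-f$ with the density of $\varepsilon\xi$. By Remark~\ref{bowl}, $f_\varepsilon$ is a profile. It has the same supremum as $f$, and $f_\varepsilon(0)>0$.

\paragraph{(ii)} Since $\E\cosh\lambda Z=e^{\lambda^2/2}$, smooth truncation gives $\delta>0$ and a smooth $f$ as above with $f(u)\le(1-\delta)(\cosh\lambda u-1)$ and $\E f(Z)>\alpha$. Let $\ell=f_\varepsilon-f_\varepsilon(0)$. Both $\ell$ and $f$ vanish at $0$ together with their first derivatives, so
\[
|\ell(u)-f(u)|\le\tfrac12\|f_\varepsilon''-f''\|_\infty\,u^2 .
\]
The norm tends to $0$ with $\varepsilon$, because $f''$ is continuous and compactly supported. Since $\cosh\lambda u-1\ge\lambda^2u^2/2$, both claims hold for small $\varepsilon$.

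\paragraph{(iii)} Let $f$ be the indicator of $\{|u|>T+2\}$, and let $\ell=f_\varepsilon/\E f_\varepsilon(Z)$. By Remark~\ref{bowl},
\[
\E f_\varepsilon(Z)=\Pr(|Z+\varepsilon\xi|>T+2)\ge\Pr(|Z|>T+2)\ge\sqrt{2/\pi}\;e^{-(T+3)^2/2},
\]
which gives the bound on $\sup\ell$. As $\varepsilon\to0$, $\ell$ tends boundedly and almost everywhere to $f/\E f(Z)$. So for small $\varepsilon$ we have $\E[\,|Z|\,\ell(Z)]\ge T+2$. By Jensen's inequality,
\[
\E\ell(c+Z)=e^{-c^2/2}\,\E[\ell(Z)\cosh cZ]\ge e^{-c^2/2}\cosh\bigl((T+2)c\bigr)\ge e^{-c^2/2}\cosh 2c\,\cosh Tc .
\]
For $|c|\le1$ we have $e^{-c^2/2}\cosh2c\ge(1-c^2/2)(1+2c^2)\ge1+c^2/2$, which proves the displayed claim. For $|c|>1$ it follows by monotonicity in $|c|$.

On $\{|u|>T+2\}$, the density of $\mu Z$ is at most $\mu^{-1}\exp(-\frac12T^2(\mu^{-2}-1))$ times that of $Z$. This bounds the limit of $\E\ell(\mu Z)$ as $\varepsilon\to0$. Since $\mu^{-1}<2$, the last claim holds for small $\varepsilon$. \qed

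\section{Proof of Theorem~\ref{price}}\label{app-price}

For part (a) put $\alpha=1/K$, and for part (b) put $\alpha=1/(K-1)$. In both parts the limit to be proved is $\ln(1+\alpha)$.

\subsection{Upper Bounds}

\paragraph{Parts (a) and (b).}
Fix $\lambda>0$ with $e^{\lambda^2/2}>1+\alpha$. Take $\ell$ from Lemma~\ref{profiles}(ii) and put $\ell_2=K\ell$, which does not depend on $w$. Take $\ell_1$ from Lemma~\ref{profiles}(iii) with $T=\lambda|w|$, and in part (a) with $\mu=w/(w-1)$.

Condition \eqref{A} holds for $|c|\le1$ because $\ell(wc)\le\cosh Tc-1$. It holds for $|c|>1$ as soon as $\cosh T-1\ge\sup\ell$.

Condition \eqref{B2} also holds for large $|w|$. In part (a) its left side is a positive constant, since $\E\ell_2(Z)>1$. Moreover $\mu^{-2}-1\ge2/|w|$, so $\E\ell_1(\mu Z)\le4e^{-\lambda^2|w|}\to0$. In part (b) we have $\E\ell_2(Z)>K/(K-1)$, which is to say $K(\E\ell_2(Z)-1)>\E\ell_2(Z)$. Moreover $\mu\to1$, so $\E\ell_2(\mu Z)\to\E\ell_2(Z)$.

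Proposition~\ref{menu} now gives $\ln\Lambda^*\le\frac12(\lambda|w|+3)^2+O(1)$. Let $\lambda^2/2$ decrease to $\ln(1+\alpha)$.

\paragraph{Part (c).}
Fix the profile $\ell_2$ chosen in the proof of Theorem~\ref{any} for $K=2$. It satisfies \eqref{B1} for every $K\ge2$, and $C_2$ is now an absolute constant. Choose $\ell_1$ by \eqref{T} with $W=\max(1,|w|)$. Proposition~\ref{menu} and Lemma~\ref{profiles}(iii) give $\ln\Lambda^*=O(T^2+1)=O(w^2/K+1)$.

\subsection{Lower Bounds}

We first bound the sensitivity of a bounded loss to a shift.

\begin{lemma}\label{tail}
Let $0\le f\le M$ be measurable, $T>0$ and $\zeta=2Me^{-T^2/2}$. For every $c$,
\[
\tfrac12\bigl(\E f(Z+c)+\E f(Z-c)\bigr)=e^{-c^2/2}\,\E[f(Z)\cosh cZ]\le\bigl(\E f(Z)+\zeta\bigr)\cosh Tc .
\]
\end{lemma}

\begin{proof}
The equality is a change of variables. In the middle expression, the event $|Z|\le T$ contributes at most $\E f(Z)\cosh Tc$. Its complement contributes at most
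\[
M\Pr(|Z+c|>T)\le Me^{-T^2}\,\E\bigl[2\cosh\bigl(T(Z+c)\bigr)\bigr]=\zeta\cosh Tc.\qedhere
\]
\end{proof}

Let $S$ be truthful at $K$, with $M=\sup\Delta<\infty$, and let $|w|\ge1$. We shall bound $R(a_0)/M$ for an arbitrary $a_0$, which bounds $1/\Lambda(S)$ for every prior. The parameters $T>0$ and $\varepsilon\in(0,1]$ are chosen later, and $\zeta$ is as in Lemma~\ref{tail}.

The rule need not be translation invariant, so we average it against the probability density $\omega(a)=\frac\varepsilon\pi\sech(\varepsilon(a-a_0))$. This density satisfies
\begin{equation}\label{omega}
\omega(a+t)\ge e^{-\varepsilon|t|}\omega(a),\qquad \tfrac12\bigl(\omega(a+t)+\omega(a-t)\bigr)\ge\omega(a)\sech\varepsilon t .
\end{equation}
The second inequality is the inequality of arithmetic and harmonic means, combined with $\cosh(x+y)+\cosh(x-y)=2\cosh x\cosh y$. Define
\[
f(u)=\int\omega(a)\Delta(g_a,a+u)\,da,\qquad d(u)=\int\omega(y)\Delta(h_y,y+u)\,dy,\qquad r=\int\omega(a)R(a)\,da .
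\]
Then $0\le f\le M$ and $\E f(Z)=r$.

\paragraph{Step 1: Truthfulness bounds $d$ from above.}
Suppose that $A=a+c$ and Alice announces $g_a$. Bob announces $h_{a+t}$, where $t=(1-w)c+Z$, and $Y=a+t+wc$. So \eqref{truth} reads
\[
\E\Delta(h_{a+t},a+t+wc)\le K\bigl(\E\Delta(g_a,a+c+Z)-R(a+c)\bigr).
\]
Put $u=wc$ and integrate against $\omega(a)$. Since $|w|\ge1$, we have $\E|t|\le1+2|u|$. By \eqref{omega} and Jensen's inequality, the left side becomes at least $e^{-\varepsilon(1+2|u|)}d(u)$. Now average over $\pm c$. The equality in Lemma~\ref{tail} and the second part of \eqref{omega} give
\begin{equation}\label{up}
\frac{d(u)+d(-u)}2\le Ke^{\varepsilon(1+2|u|)}\Bigl\{e^{-u^2/(2w^2)}\,\E\Bigl[f(Z)\cosh\frac{uZ}{w}\Bigr]-r\sech\frac{\varepsilon u}{w}\Bigr\}.
\end{equation}

\paragraph{Step 2: Bounds on $d$ from below.}
By \eqref{proper}, $R(a)\le\E\Delta(h_a,a+Z)$. Integrating against $\omega$,
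\begin{equation}\label{low1}
r\le\E d(Z).
\end{equation}
If $w\ge2$, take $s\le1$ and $\sigma$ as in Lemma~\ref{neutral}. By \eqref{proper}, $\E\Delta(q_y,y+\sigma Z)\le\E\Delta(h_y,y+\sigma Z)$. Integrating that lemma against $\omega(y)$, and using \eqref{omega} with $\E|\sqrt sZ|\le1$,
\begin{equation}\label{low2}
Ke^{-\varepsilon}r\le(K-1)\,\E d(\sigma Z).
\end{equation}

\paragraph{Step 3: From $r$ to $R(a_0)$.}
Let $|a-a_0|\le1$. By \eqref{proper}, and Lemma~\ref{tail} applied to $u\mapsto\Delta(g_a,a+u)$,
\[
R(a_0)\le\E\Delta(g_a,a_0+Z)\le2e^T\bigl(R(a)+\zeta\bigr).
\]
The interval $|a-a_0|\le1$ has $\omega$-mass at least $2\varepsilon/(\pi\cosh1)\ge\varepsilon/3$. Integrating over it,
\begin{equation}\label{point}
R(a_0)\le6\varepsilon^{-1}e^T(r+\zeta).
\end{equation}

\paragraph{Parts (a) and (b).}
Fix $\lambda>0$ with $e^{\lambda^2/2}<1+\alpha$, and let $T=\lambda|w|$. Let $\sigma=1$ in part (a), and $\sigma=\sqrt{w/(w-1)}$ in part (b). Apply Lemma~\ref{tail} to \eqref{up}, and note that $e^{\varepsilon(1+2|u|)}\sech(\varepsilon u/w)\ge1$. Averaging over $u\sim\N(0,\sigma^2)$,
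\[
\E d(\sigma Z)\le K\bigl\{(r+\zeta)\Gamma-r\bigr\},\qquad\text{where }\ \Gamma=\E\bigl[e^{\varepsilon(1+2\sigma|Z|)}\cosh\lambda\sigma Z\bigr].
\]
By \eqref{low1} in part (a), and by \eqref{low2} in part (b), $\E d(\sigma Z)\ge K\alpha e^{-\varepsilon}r$. Therefore
\[
(1+\alpha e^{-\varepsilon}-\Gamma)\,r\le\Gamma\zeta .
\]
As $\varepsilon\to0$ and $\sigma\to1$, the coefficient of $r$ tends to $1+\alpha-e^{\lambda^2/2}>0$. So we can fix $\varepsilon$, depending only on $\lambda$ and $K$, such that $r=O(\zeta)$ for large $|w|$. By \eqref{point},
\[
R(a_0)/M=O\bigl(e^{\lambda|w|-\lambda^2w^2/2}\bigr),
\]
with a constant that depends only on $\lambda$ and $K$. Hence $\liminf w^{-2}\ln\Lambda^*\ge\lambda^2/2$. Let $\lambda^2/2$ increase to $\ln(1+\alpha)$.

\paragraph{Part (c).}
Take $\varepsilon=1$ and
\[
C_1=2\,\E\bigl[e^{1+2|Z|+Z^2/8}\cosh Z\bigr],\qquad T^2=\frac{w^2}{2C_1K}.
\]
We show that $\ln\Lambda(S)\ge T^2/4-1-\ln24$. This is trivial if $T<2$, because $\Lambda(S)\ge1$. So assume $T\ge2$, and note that $T\le|w|$.

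The expression in braces in \eqref{up} is at most
\[
\E\Bigl[f(Z)\Bigl(\cosh\frac{uZ}{w}-1\Bigr)\Bigr]+\frac{ru^2}{2w^2}.
\]
For $|\kappa|\le1$ we have $\cosh\kappa x-1\le\kappa^2\cosh x$. Using this with $\kappa=T/w$, and then Lemma~\ref{tail} with $c=u/T$, the first term is at most
\[
\frac{T^2}{w^2}\,\E\Bigl[f(Z)\cosh\frac{uZ}T\Bigr]\le\frac{T^2}{w^2}\,(r+\zeta)\,e^{u^2/8}\cosh u .
\]
The second term satisfies the same bound. Averaging \eqref{up} over a standard normal $u$ and using \eqref{low1},
\[
r\le C_1K\,\frac{T^2}{w^2}\,(r+\zeta)=\frac{r+\zeta}2 .
\]
So $r\le\zeta$, and \eqref{point} gives $R(a_0)\le24Me^{T-T^2/2}\le24Me^{1-T^2/4}$. This is the claim. \qed

\end{document}
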